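# The Best Possible Spectral–Hadamard Bound for D-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral and Hadamard bounds for augmenting a nonsingular design use, respectively, the singular values and the row norms of one matrix. We determine the best valid bound that uses both lists. For the problem of choosing $k$ of $n$ points in dimension $m$, we show that (*i*) the best bound is the value of an explicit convex program, and has a closed form when the $n-k$ shortest rows carry enough weight, (*ii*) it improves on the spectral bound by at most a factor that we determine exactly, which is $(n/k)^m$ when $m\le\min\{k,n-k\}$, and (*iii*) if leverages are added to the data, then the best bound is NP-hard to approximate within $n^{1-\varepsilon}$, even for $m=2$. We also construct problems that the closed-form bound solves without branching, while branch-and-bound with the natural, factorization, linx and BQP relaxations needs exponentially many subproblems. A second family gives a separation in the opposite direction.

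KEY WORDS AND PHRASES: D-optimal; Design; Branch and bound; Singular values; Majorization; Schur–Horn theorem.

## 1. Introduction.

Suppose that responses follow a linear model with $m$ parameters and i.i.d. errors, and that the potential design points are $1\times m$ vectors $x_i$, $i\in E$. For $S\subset E$, let $X(S)$ have rows $x_i$, $i\in S$, and let $D(S):=X^T(S)X(S)$. Given a set $F$ of points that must be used, the D-optimality problem is

$$P(F,E,s):\qquad \max\{\det D(S)\ :\ F\subset S\subset E,\ |S|=s\}.$$

We assume that $D(F)$ is nonsingular, with Cholesky factorization $LL^T$. There are $n:=|E\setminus F|$ free points, of which we choose $k:=s-|F|$ and discard $r:=n-k$. We assume that $k,r\ge1$.

Let $Y:=X(E\setminus F)L^{-T}$, and number its rows $y_1,\dots,y_n$ so that their norms satisfy $\phi_1\ge\dots\ge\phi_n$. Put $C:=I_n+YY^T$. For a set $T$ of free points,
$$\det D(F\cup T)=\det D(F)\cdot\det C[T],$$
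where $C[T]$ is the principal submatrix indexed by $T$. We suppress the factor $\det D(F)$ and write $z(C,k):=\max_{|T|=k}\det C[T]$.

The diagonal entries of $C$ are $d_i=1+\phi_i^2$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ are one plus the squared singular values of $Y$, with $\lambda_i=1$ for $i>m$. The *Hadamard bound* and the *spectral bound* on $z$ are
$$\mathcal H:=d_1\cdots d_k,\qquad \mathcal S:=\lambda_1\cdots\lambda_k .$$

Welch (1982) used Hadamard's inequality, and the continuous relaxation now called the *natural bound*, in a branch-and-bound method. Ko, Lee and Wayne (1994) introduced $\mathcal S$. They showed that neither $\mathcal H$ nor $\mathcal S$ dominates the other, and they recommended using both. We ask how much more than $\min\{\mathcal H,\mathcal S\}$ can be extracted from the same numbers.

Call a real symmetric matrix a *twin* of $C$ if it has the same eigenvalues and the same diagonal, and define
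$$\mathcal B:=\max\{z(C',k)\ :\ C'\text{ is a twin of }C\}.$$
Every twin equals $I+Y'Y'^T$ for some $n\times m$ matrix $Y'$, so it comes from a design problem with the same fixed points. Hence $\mathcal B$ is a valid bound, and *every valid bound that sees $Y$ only through its singular values and row norms is at least $\mathcal B$*.

Later work has used more of the matrix. Much of it concerns maximum-entropy sampling, which is the problem of finding $z(C,k)$ for a covariance matrix $C$; see Ponte, Fampa and Lee (2025) for the correspondence between the two problems. Hoffman, Lee and Williams (2001) and Anstreicher and Lee (2004) interpolate between $\mathcal H$ and $\mathcal S$ by taking eigenvalues of masked versions of $C$. The leading bounds are now convex relaxations:

- the NLP bound of Anstreicher et al. (1999, 2026);
- the BQP and linx bounds of Anstreicher (2018, 2020), with the scalings of Chen, Fampa and Lee (2024) and of Shen and Kılınç-Karzan (2026);
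- the factorization bound of Nikolov (2015), which dominates $\mathcal S$ (Chen, Fampa and Lee (2023)), and its augmented form, due to Li (2024).

The work closest to ours in method is in frame theory. Fickus, Marks and Poteet (2016) characterized the spectra obtainable by adding vectors of given lengths to a given frame, and we rely on their theorem. They, and Massey, Ruiz and Stojanoff (2014), found optimal completions by water-filling. Kleywegt et al. (2026) solve a related problem in which design vectors may be chosen freely. In those problems the initial spectrum is given and the final one is optimized. In ours the final spectrum is given, and we optimize over a subfamily.

In Section 2, we express $\mathcal B$ as a convex program, and we give a closed-form bound $\mathcal W$ with $\mathcal B\le\mathcal W\le\min\{\mathcal H,\mathcal S\}$. In Section 3, we find the exact supremum of $\mathcal S/\mathcal B$ for all $n$, $k$ and $m$. In Section 4, we show that adding the diagonal of $C^{-1}$ to the data makes the best bound intractable. In Section 5, we prove exponential separations, in both directions, between these bounds and convex relaxations. The separating problems are specially constructed, and we make no claim about typical performance.

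## 2. Upper Bounds.

A vector $u$ *majorizes* $v$ if they have the same sum and, for each $p$, the $p$ greatest entries of $u$ have sum at least that of the $p$ greatest entries of $v$. For nonnegative vectors of the same length, this implies $\prod u_i\le\prod v_i$. We write $x^+:=\max\{x,0\}$, and
$$\Delta_p:=\sum_{i\le p}(\lambda_i-d_i)\qquad(0\le p\le n).$$
By Schur's theorem, $\Delta_p\ge0$ and $\Delta_0=\Delta_n=0$.

**Proposition 2.1.** (Fickus, Marks and Poteet (2016), Theorem 1.) Let $\alpha,\beta\in\mathbb R^n$ and $c\in\mathbb R^r$ be nonnegative and nonincreasing, and let $A$ be a real symmetric matrix with spectrum $\alpha$. There are $v_1,\dots,v_r\in\mathbb R^n$ with $\|v_j\|^2=c_j$ such that $A+\sum_j v_jv_j^T$ has spectrum $\beta$ if and only if
$$\sum_i(\beta_i-\alpha_i)=\sum_jc_j\qquad\text{and}\qquad\sum_{i=1}^{n-t}(\beta_{i+t}-\alpha_i)^+\le\sum_{j>t}c_j\quad(0\le t<n).$$

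The case $A=0$ is the Schur–Horn theorem. For $r=1$, the conditions are the trace equation and the interlacing inequalities $\beta_1\ge\alpha_1\ge\beta_2\ge\dots\ge\beta_n\ge\alpha_n$.

A D-optimal design need not use the longest rows. Our first step shows that, once twins are allowed, the longest rows are always best.

**Lemma 2.2.** Let $i\in T$ and $j\notin T$, with $d_j>d_i$. There is a twin $C'$ such that each eigenvalue of $C'[T-i+j]$ is at least the corresponding eigenvalue of $C[T]$.

**Proof:** Write $C$ as the Gram matrix of $v_1,\dots,v_n\in\mathbb R^n$, and let $M(U):=\sum_{l\in U}v_lv_l^T$. The spectrum of $M(U)$ is that of $C[U]$, padded with zeros. Let $\alpha$, $\nu$ and $\beta$ be the spectra of $M(T-i)$, $M(T)$ and $M(T+j)$.

Put $\alpha_0:=\infty$ and $\beta_{n+1}:=0$. The two interlacing conditions on $\nu$ say precisely that
$$\underline\nu_l:=\max\{\alpha_l,\beta_{l+1}\}\ \le\ \nu_l\ \le\ \min\{\alpha_{l-1},\beta_l\}=:\overline\nu_l .$$
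Pairing $\underline\nu_l$ with $\overline\nu_{l+1}$ gives $\sum(\underline\nu_l+\overline\nu_l)=\sum\alpha_l+\sum\beta_l$. (This is the identity behind the involution of Bender and Knuth (1972).) Therefore
$$\sum\overline\nu_l\ \ge\ \sum\alpha_l+\sum\beta_l-\sum\nu_l\ =\ \sum\alpha_l+d_j .$$
Since $\sum\nu_l=\sum\alpha_l+d_i$, there is a $\nu'$ with $\nu\le\nu'\le\overline\nu$ and $\sum\nu'_l=\sum\alpha_l+d_j$.

By Proposition 2.1, there is a $v_j'$ of squared length $d_j$ such that $M(T-i)+v'_jv_j'^T$ has spectrum $\nu'$. There is then a $v'_i$ of squared length $d_i$ such that adding $v'_iv_i'^T$ gives spectrum $\beta$. The resulting matrix is $QM(T+j)Q^T$ for some orthogonal $Q$. Put $v'_l:=v_l$ for $l\in T-i$, and $v'_l:=Qv_l$ for $l\notin T+j$. The Gram matrix of the $v'_l$ is the required twin. ■

Let $\mathcal P$ be the set of $\mu\in\mathbb R^k$ satisfying
$$\sum_{i\le p}\mu_i\ \ge\ \sum_{i\le p}d_i\quad(0\le p\le k),\quad\text{with equality for }p=k,\tag{1}$$
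$$\sum_{i=1}^k(\lambda_{i+t}-\mu_i)^+\ \le\ \Delta_{k+t}\quad(0\le t\le r).\tag{2}$$
Since $\sum_{i\le k}(\lambda_i-\mu_i)=\Delta_k$ and $\Delta_n=0$, the cases $t=0$ and $t=r$ of (2) say that
$$\lambda_{i+r}\le\mu_i\le\lambda_i\qquad(1\le i\le k).\tag{3}$$

**Proposition 2.3.**
$$\mathcal B=\max\{\mu_1\cdots\mu_k\ :\ \mu\in\mathcal P\}.$$

**Proof:** Suppose that $i<i'$ and $\mu_i<\mu_{i'}$. Exchanging these two entries decreases no partial sum. By the convexity of $x^+$, it increases no left-hand side of (2). So we may restrict attention to nonincreasing $\mu$.

By repeated use of Lemma 2.2, followed by a permutation of indices having equal $d_i$, we see that $\mathcal B$ is the greatest value of $\det C'[\{1,\dots,k\}]$ over twins $C'$. It therefore suffices to show that the possible spectra of this block are the nonincreasing members of $\mathcal P$.

Regard $C'$ as a Gram matrix. By the Schur–Horn theorem, (1) is the condition for the existence of $k$ vectors with squared lengths $d_1,\dots,d_k$ whose Gram matrix has spectrum $\mu$. To decide whether the other $r$ vectors exist, apply Proposition 2.1 with $\alpha=(\mu,0,\dots,0)$, $\beta=\lambda$ and $c_j=d_{k+j}$. The trace equation follows from (1). For $t\le r$, the inequality reads
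$$\sum_{i\le k}(\lambda_{i+t}-\mu_i)^++\sum_{i>k+t}\lambda_i\ \le\ \sum_{i>k+t}d_i ,$$
which is (2). For $t>r$, it follows from (3). ■

With one auxiliary variable for each term of (2), the constraints become linear. Thus $\log\mathcal B$ is the maximum of a concave function subject to $O(kn)$ linear constraints.

Next, we give a bound that needs no optimization. For $0\le p\le k$, let $\delta_p:=\min_{p\le q\le k}\Delta_q$. Let $\Omega$ be the least concave function on $\{0,\dots,k\}$ satisfying
$$\Omega(p)\ \ge\ \lambda_1+\dots+\lambda_p-\delta_p .\tag{4}$$
Then $\Omega(0)=0$ and $\Omega(k)=d_1+\dots+d_k$. We define the *water-filling bound*
$$\mathcal W:=w_1\cdots w_k,\qquad\text{where } w_i:=\Omega(i)-\Omega(i-1).$$
Given the sorted lists $\lambda$ and $d$, a convex-hull scan finds $\mathcal W$ in $O(k)$ arithmetic operations.

**Proposition 2.4.**

(a) We have $\lambda_n\le w_i\le\lambda_i$ for each $i$, and $\mathcal B\le\mathcal W\le\min\{\mathcal H,\mathcal S\}$.

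(b) If $\sum_{i>k}\phi_i^2\ge m\,\phi_{k+1}^2$, then $\mathcal B=\mathcal W$.

**Proof:** (a) Let $\mu\in\mathcal P$ be nonincreasing. For $p\le q\le k$, (3) and (1) give
$$\sum_{i\le p}(\lambda_i-\mu_i)\le\sum_{i\le q}(\lambda_i-\mu_i)\le\Delta_q .$$
So the partial sums of $\mu$ form a concave function satisfying (4), and $\mu$ majorizes $w$. Hence $w_i\ge\mu_k\ge\lambda_n$, and $\mathcal B\le\mathcal W$.

Since $\delta_p\le\Delta_p$, the vector $w$ majorizes $(d_1,\dots,d_k)$. Hence $\mathcal W\le\mathcal H$.

Given $i$, let $p\ge i$ be least such that (4) holds with equality. Then $\Omega$ is linear from $i-1$ to $p$, so
$$w_i=w_p\le\lambda_p-\delta_p+\delta_{p-1}\le\lambda_p\le\lambda_i .$$
Hence $\mathcal W\le\mathcal S$.

(b) Let $u:=(w_1-1,\dots,w_k-1,0,\dots,0)\in\mathbb R^n$, and let $u'_i:=\lambda_i-1-u_i$. By (a), both vectors are nonnegative, and $u$ majorizes $(\phi_1^2,\dots,\phi_k^2,0,\dots,0)$.

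The vector $u'$ has at most $m$ nonzero entries, and its sum is $R:=\sum_{i>k}\phi_i^2$. For $t\le m$, its $t$ greatest entries have sum at least $tR/m\ge t\phi_{k+1}^2$. So $u'$ majorizes $(\phi_{k+1}^2,\dots,\phi_n^2,0,\dots,0)$.

By the Schur–Horn theorem, there are vectors $v_i$ of lengths $\phi_i$ with $\sum_{i\le k}v_iv_i^T=\mathrm{Diag}(u)$ and $\sum_{i>k}v_iv_i^T=\mathrm{Diag}(u')$. Their Gram matrix plus $I$ is a twin whose leading block has spectrum $w$. ■

**Example 2.5. Improving on Both Bounds.** In Example 3.2 of Ko, Lee and Wayne, with $k=2$, we have $\lambda=(5+\sqrt{10},\,5-\sqrt{10},\,1)$ and $d=(6,3,2)$. There $\mathcal H=18$, $\mathcal S=15$ and $z=11$. We find $w=(4+\sqrt{10},\,5-\sqrt{10})$, which lies in $\mathcal P$. So $\mathcal B=\mathcal W=10+\sqrt{10}\approx13.16$. ■

**Example 2.6. No Universally Best Spectrum.** For frame completions, one attainable spectrum is majorized by all of the others. This fails in our problem. Take $\lambda=(7,7,5,5,1,1)$, $d=(6,6,4,4,4,2)$ and $k=4$. Both $(6,6,5,3)$ and $(7,5,4,4)$ lie in $\mathcal P$. The only nonincreasing vector that satisfies (1) and is majorized by both is $w=(6,6,4,4)$. It violates (2) for $t=1$. In particular, $\mathcal B<\mathcal W$ here. ■

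Lemma 2.2 and Propositions 2.3 and 2.4(a) use only that $C$ is positive semidefinite, so they apply to maximum-entropy sampling. They can also be used when $D(F)$ is singular and $D(E)$ is not. In that case we choose the $r$ discarded points, using the matrix $I-X(E\setminus F)D^{-1}(E)X^T(E\setminus F)$, as in Ponte, Fampa and Lee (2025).

## 3. The Greatest Possible Improvement.

The principal minors of order $k$ sum to the $k$th elementary symmetric function of $\lambda$, which is at least $\mathcal S$. This classical argument gives $\mathcal S/\mathcal B\le\binom nk$. We now find the sharp constant. Put
$$\rho:=\min\{m,k\},\qquad a:=\min\{\rho,r\},\qquad b:=\max\{\rho,r\}.$$
Then $ab=\rho r$, and $n-b=k-\rho+a\le k$.

Let $\mu$ be a nonincreasing maximizer in Proposition 2.3. If $\mu_i=\lambda_i$ for all $i\le k$, then $\mathcal B=\mathcal S$. In the next two lemmata we assume otherwise, and we use the following notation.

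- $j$ is the greatest index with $\mu_j<\lambda_j$.
- $p$ is the greatest index in $\{0,\dots,j-1\}$ for which (1) is tight.
- $t$ is the least index in $\{1,\dots,r\}$ for which (2) is tight and $\lambda_{j+t}\le\mu_j$.

The last two exist, because the indices $0$ and $r$, respectively, meet the requirements.

**Lemma 3.1.** If $i>p$ and $\mu_i>\mu_j$, then $\mu_i\le\lambda_{i+t}$.

**Proof:** Suppose that $\mu_i>\lambda_{i+t}$. Decrease $\mu_i$ and increase $\mu_j$ by the same small $\epsilon>0$. The product increases, so it suffices to show that the new vector lies in $\mathcal P$.

We have $p<i<j$. Only the partial sums with indices $i,\dots,j-1$ change, and (1) is slack for these. Slack constraints in (2) also survive. Consider a tight constraint in (2), with index $t'$.

If $t'<t$, then $\lambda_{j+t'}>\mu_j$, by the choice of $j$ when $t'=0$ and by the choice of $t$ otherwise. So term $j$ decreases by $\epsilon$, while term $i$ increases by at most $\epsilon$.

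If $t'\ge t$, then $\mu_i>\lambda_{i+t'}$. So term $i$ remains zero, and term $j$ does not increase. ■

**Lemma 3.2.**
$$\Delta_k\ \le\ \frac{ab}{n-b}\,(\mu_j-1).$$

**Proof:** For $c\ge1$, let
$$h(c):=|\{i\le n:\lambda_i>c\}|,\qquad \ell(c):=|\{i\le k:\mu_i>c\}|,\qquad g(c):=\min\{h(c),k\}-\ell(c).$$
Thus $g(c)$ counts the $i\le k$ with $\mu_i\le c<\lambda_i$. It vanishes for $c<\mu_j$, and its integral is $\Delta_k$. By (3), $0\le g\le h-\ell\le r$. Since $h\le m$, we have $\ell+g\le\rho$. In particular, $g\le a$.

All integrals below are over $[1,\infty)$. By the equality in (1),
$$\int(h-\ell)=\sum_{i>k}(d_i-1).$$
The quantity $(h-\ell-t)^+$ counts the indices $i$ with $\ell<i\le h-t$. Since (2) is tight at $t$,
$$\int(h-\ell-t)^+=\sum_{i\le k}(\lambda_{i+t}-\mu_i)^++\sum_{i>k+t}(\lambda_i-1)=\sum_{i>k+t}(d_i-1).$$
Subtracting, we obtain
$$\int\min\{h-\ell,t\}=\sum_{k<i\le k+t}(d_i-1)\ \le\ t\,(d_k-1).$$
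Since (1) is tight at $p$ and at $k$,
$$\int(\ell-p)^+=\sum_{p<i\le k}(\mu_i-1)=\sum_{p<i\le k}(d_i-1)\ \ge\ (k-p)(d_k-1).$$
Consequently, $\int J\le0$, where
$$J:=\frac{\min\{h-\ell,t\}}{t}-\frac{(\ell-p)^+}{k-p}.$$

We now bound $J$ from below. The subtracted term is at most $\ell/k$, so $J\ge-\rho/k$ everywhere. For $c\ge\mu_j$, we claim that
$$J(c)\ \ge\ \frac{n-b}{kr}\,g(c).\tag{5}$$

If $\ell(c)\le p$, then $J\ge(h-\ell)/r\ge g/r$, because both $t$ and $h-\ell$ are at most $r$. This gives (5), since $n-b\le k$.

If $\ell(c)>p$, then the index $i=\ell(c)$ has $\mu_i>c\ge\mu_j$. Lemma 3.1 gives $\lambda_{i+t}>c$, so $h-\ell\ge t$. Hence
$$J\ \ge\ 1-\frac{\ell}{k}\ \ge\ \frac{k-\rho+g}{k}\ \ge\ \frac ga\cdot\frac{k-\rho+a}{k}\ =\ \frac{n-b}{ka}\,g .$$
This gives (5), since $a\le r$.

Integrating these bounds, we find that
$$0\ \ge\ -\frac\rho k(\mu_j-1)+\frac{n-b}{kr}\,\Delta_k ,$$
and the lemma follows from $\rho r=ab$. ■

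**Proposition 3.3.** For every problem with parameters $n$, $k$ and $m$,
$$\mathcal B\ \ge\ \Big(\frac{n-b}{n}\Big)^{a}\,\mathcal S .$$
For each choice of the parameters, the supremum of $\mathcal S/\mathcal B$ is exactly $(n/(n-b))^a$. If $m<k$, this is also the supremum of $\min\{\mathcal H,\mathcal S\}/\mathcal B$.

**Proof:** For the inequality, we may assume that $\mathcal B<\mathcal S$. The function $g$ is supported on $[\mu_j,\infty)$, is at most $a$, and has integral $\Delta_k$. Since $1/c$ is decreasing,
$$\log\frac{\mathcal S}{\mathcal B}=\sum_{i\le k}\int_{\mu_i}^{\lambda_i}\frac{dc}c=\int\frac{g(c)}c\,dc\ \le\ a\log\Big(1+\frac{\Delta_k}{a\mu_j}\Big)\ \le\ a\log\frac n{n-b}.$$
The last step is Lemma 3.2.

For sharpness, let $\theta>0$. By the Schur–Horn theorem, there is a $Y$ of rank $\rho$ whose nonzero squared singular values all equal $\theta$, and whose squared row norms all equal $\theta\rho/n$. Then $\mathcal S=(1+\theta)^\rho$.

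Any twin is $I+Y'Y'^T$, where $Y'$ is $n\times\rho$ and $Y'^TY'=\theta I_\rho$. Its minor on a $k$-set $T$ is
$$\det\Big((1+\theta)I_\rho-\sum_{i\notin T}y_i'^Ty'_i\Big).$$
The subtracted matrix has rank at most $a$ and trace $\theta ab/n$. By the arithmetic–geometric mean inequality,
$$\mathcal B\le(1+\theta)^{\rho-a}\,(1+\theta-\theta b/n)^a .$$
Now let $\theta\to\infty$. Finally, if $m<k$, then $\mathcal H=(1+\theta\rho/n)^k$ exceeds $\mathcal S$ for large $\theta$. ■

When $m\le\min\{k,n-k\}$, the factor is $(n/k)^m$. Any positive-definite matrix can be rescaled to the form $I+YY^T$ with $m=n$, which gives the following statement.

**Corollary 3.4.** Let $0<k<n$ and $q:=\min\{k,n-k\}$. Every positive-definite matrix of order $n$ has a twin with a principal minor of order $k$ that is at least $(q/n)^q\lambda_1\cdots\lambda_k$. The constant is best possible.

For $n=2k$, this replaces $\binom{2k}{k}$ by $2^k$.

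## 4. Computational Complexity.

A natural third list of data is that of the *leverages* $x_iD^{-1}(E)x_i^T=1-(C^{-1})_{ii}$. They yield a Hadamard bound in terms of the discarded points. Let $\mathcal B'$ be the maximum of $z(C',k)$ over those twins whose inverse has the same diagonal as $C^{-1}$. This is the best bound based on all three lists, and $z\le\mathcal B'\le\mathcal B\le\mathcal W$.

For $m=2$, we show that $\mathcal W$ approximates $\mathcal B'$ within a factor $2n+1$, and that the exponent of $n$ cannot be lowered efficiently unless P = NP.

**Lemma 4.1.** If $m=2$, then $\mathcal W\le(2n+1)z$.

**Proof:** For $k=1$, we have $\mathcal W=d_1=z$. Let $k\ge2$ and $\Phi:=\sum_{i\le k}\phi_i^2$. Then $z\ge1+\Phi$. Since $\sum(w_i-1)=\Phi$, Proposition 2.4(a) gives $\mathcal W\le(1+\Phi)\lambda_2$.

Let $M:=I_2+\sum_{i<k}y_i^Ty_i$. Its adjugate has trace $\operatorname{tr}M\ge(1+\Phi)/2$. Each number $y_i\operatorname{adj}(M)y_i^T$ is at most $z$: for $i\ge k$ it equals $\det(M+y_i^Ty_i)-\det M$, and for $i<k$ it is at most $\det M$. Summing over $i$ gives $nz\ge(\lambda_2-1)(1+\Phi)/2$. Hence $\mathcal W\le z+2nz$. ■

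**Proposition 4.2.** Fix $0<\varepsilon<1$. It is NP-hard to compute a number between $\mathcal B'$ and $n^{1-\varepsilon}\mathcal B'$, even for rational design points with $m=2$ and $D(F)=I$.

**Proof:** We reduce from the NP-complete problem PARTITION (see Garey and Johnson (1979)). It asks whether positive integers $a_1,\dots,a_k$, with sum $A$, can be split into two parts of equal sum.

Choose a polynomially bounded integer $q\ge(20k)^{1/\varepsilon}$ that is coprime to $A$. A power of the least prime not dividing $A$ will do. After multiplying the $a_i$ by $q+1$, we may also assume that $A\ge q$. Let $n:=k+2q$, and let $a_i:=A/(2q)$ for $k<i\le n$.

By bisection, find positive rationals $u_i$ such that $\theta_i:=a_i/u_i^2$ lies in $[1,1+1/q]$. For $\sigma\in\{\pm1\}^n$, let $Y_\sigma$ have rows $(2u_i,\ \sigma_i\theta_iu_i)$. Its columns are orthogonal exactly when $\sum\sigma_ia_i=0$. Our instance is $Y:=Y_{\bar\sigma}$, where $\bar\sigma_i=1$ for $i\le k$ and $\bar\sigma_i=-1$ for $i>k$. (The rows need not be sorted for this proof.) The matrix $Y^TY$ is diagonal, with entries $\lambda_1-1>\lambda_2-1>0$.

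Every twin is $C'=I+Y'Y'^T$ with $Y'^TY'=Y^TY$, and
$$C'_{ii}-1=y_{i1}'^2+y_{i2}'^2,\qquad 1-(C'^{-1})_{ii}=y_{i1}'^2/\lambda_1+y_{i2}'^2/\lambda_2 .$$
So the two diagonals determine the entries of $Y'$ up to sign. Negating a row of $Y'$ changes no principal minor. By the Cauchy–Binet formula, $\mathcal B'$ is therefore the maximum of
$$1+\sum_{i\in T}a_i\Big(\frac4{\theta_i}+\theta_i\Big)+4\sum_{\{i,j\}\subset T}a_ia_j\Big(\frac{\theta_i}{\theta_j}+\frac{\theta_j}{\theta_i}-2\sigma_i\sigma_j\Big)$$
over $k$-sets $T$ and sign vectors with $\sum\sigma_ia_i=0$. The first parenthesis is at most $5$. The second lies in $[0,q^{-2}]$ if $\sigma_i=\sigma_j$, and in $[4,5]$ otherwise.

Suppose that a partition exists. Use it to sign the first $k$ indices, balance the other signs, and take $T=\{1,\dots,k\}$. This gives $\mathcal B'\ge4A^2$.

Suppose that none exists. We have $\sum_{i>k}\sigma_ia_i=lA/q$ for an integer $l$ with $|l|\le q$. This sum must be a nonzero integer, so $l=\pm q$ by coprimality. Hence $\sigma=\pm\bar\sigma$. The indices of $T$ beyond $k$ have total weight at most $kA/(2q)$, so
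$$\mathcal B'\ \le\ 1+10A+\frac{4A^2}{q^2}+\frac{10kA^2}{q}\ \le\ \frac{25kA^2}{q}.$$

Since $n\le3q$, the two cases differ by a factor of at least $4q/(25k)>n/(20k)\ge n^{1-\varepsilon}$. ■

## 5. Branch-and-Bound.

We consider trees in which each branching fixes one point in or out. Let $z^*$ be the optimal value of the given problem. For $\eta\ge1$, a tree *certifies ratio $\eta$* if the bound at every feasible leaf is at most $\eta z^*$. The bound at a subproblem includes the determinant contributed by its fixed points. The branching rule is arbitrary.

Our problems have $D(F)=I$ and $k=2K$, and $Y$ is the direct sum of $K$ copies of a small matrix. Direct sums are a familiar source of large trees; see, for example, Basu et al. (2023). A block is *untouched* at a subproblem if none of its points has been fixed.

**Lemma 5.1.** Let $\pi<1<\kappa$. Suppose that a random optimal solution is chosen independently in each block, and that each point is included with probability between $1-\pi$ and $\pi$. Suppose that the bound is at least $\kappa^jz^*$ at every subproblem that admits one of these solutions and has $j\ge1$ untouched blocks. Then a tree that certifies ratio $\eta$ has at least $(1/\pi)^{K-\log_\kappa\eta}$ leaves.

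**Proof:** A leaf that admits one of the solutions has at most $\log_\kappa\eta$ untouched blocks. So it admits the random solution with probability at most $\pi^{K-\log_\kappa\eta}$. These probabilities sum to one. ■

We recall the relaxations. Each is a maximum over $\xi\in[0,1]^n$ with $\sum\xi_i=k$. Let $\Xi:=\mathrm{Diag}(\xi)$, and let $\Gamma=\mathrm{Diag}(\gamma)$ and $\Gamma'=\mathrm{Diag}(\gamma')$ be arbitrary positive scalings.

*Factorization*, with shift $0\le\tau\le\lambda_n$. Maximize $\prod_{i\le k}(\tau+\nu_i)$, where $\nu\in\mathbb R^k_+$, padded with zeros, majorizes the spectrum of $\Xi^{1/2}(C-\tau I)\Xi^{1/2}$. A positive shift gives the augmented bound. See Shen and Kılınç-Karzan (2026) for the formulation by majorization.

*NLP-Id*, with $0<\tau\le\lambda_n$. Maximize $\tau^{k-n}\det\big(\tau I+\Xi^{1/2}(C-\tau I)\Xi^{1/2}\big)$. The natural bound is the case $\tau=1$.

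*Linx*, doubly scaled. Maximize
$$\Big(\det\big(C\Gamma\Xi C+\Gamma'(I-\Xi)\big)\Big/\prod\gamma_i^{\xi_i}(\gamma'_i)^{1-\xi_i}\Big)^{1/2}.$$

*BQP*, scaled. Maximize $\det\big((\Gamma C\Gamma)\circ Z+I-\Xi\big)\big/\prod\gamma_i^{2\xi_i}$. Here $\circ$ is the entrywise product, and $(\xi,Z)$ ranges over a convex set containing $(\xi,\xi\xi^T)$ for every feasible $0/1$ vector $\xi$.

At the indicator vector of $T$, each relaxation attains the value $\det C[T]$. The *complementary* version of a bound is $\det C$ times that bound for $(C^{-1},n-k)$.

**Proposition 5.2.** For each $K$, there is a problem with $n=m=6K$ and $k=2K$ for which $\mathcal W=z^*$ at the root, and which has the following property. Suppose that each subproblem uses the least of the Hadamard, spectral, factorization, NLP-Id, linx and BQP bounds and their complementary versions, with any shifts and scalings as above. Then the root bound is at least $1.2^Kz^*$, and a tree that certifies ratio $\eta$ has at least $(3/2)^{K-\log_{1.2}\eta}$ leaves.

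**Proof:** Split six indices into two triples. Write $[\alpha,\beta,\beta']$ for the $6\times6$ matrix with $\alpha$ on the diagonal, $\beta$ elsewhere within a triple, and $\beta'$ between the triples. The block of $Y$ is $Y_0:=[4,1,2]$. Then
$$C_0:=I+Y_0Y_0^T=[31,21,24],\qquad C_0^{-1}=\tfrac1{290}[68,39,-48].$$
The eigenvalues of $C_0$ are $145,10,10,10,10,1$, so $\det C_0=1{,}450{,}000$.

Each of the six pairs that lie within a triple has determinant $31^2-21^2=520$. Hence $z^*\ge520^K$. On the other hand, $\sum w_i=62K$, and $w_i\le10$ for $i>K$. If the last $K$ of the $w_i$ have mean $\bar w\le10$, then $\mathcal W\le(\bar w(62-\bar w))^K\le520^K$. So $\mathcal W=z^*=520^K$.

Choose one of the six pairs uniformly and independently in each block. We verify Lemma 5.1 with $\pi=2/3$ and $\kappa=1.2$.

Consider a subproblem that admits one of these solutions and has $j\ge1$ untouched blocks. Its matrix is the direct sum of $j$ copies of $C_0$ and one further matrix. So every permitted shift has $\tau\le1$, or $\tau\le1/145$ in the complementary version. In the touched blocks, let $\xi$ be the indicator vector of the admitted solution. In the untouched blocks, take $\xi_i=1/3$. For the complementary versions, use $1-\xi$.

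The determinantal objectives factor over the blocks. For the factorization bound, we concatenate the vectors $\nu$, which preserves majorization. For the Hadamard and spectral bounds, we select the appropriate number of factors from each block. Thus it suffices to obtain at least $624=1.2\cdot520$ from a single copy of $C_0$.

*Hadamard and spectral.* The values are $961$ and $1450$. The complementary values are $\det C_0\cdot(68/290)^4>4000$ and $1450$.

*Factorization.* Take $\nu=\big((145-\tau)/3,\ (41-5\tau)/3\big)$. The value is $(145+2\tau)(41-2\tau)/9\ge637$.

In the complementary version, let $\nu_1$ be the greatest eigenvalue of $\frac23(C_0^{-1}-\tau I)$, and divide the rest of the trace equally among $\nu_2,\nu_3,\nu_4$. Then $\tau+\nu_1\ge2/3$, and $\tau+\nu_2=4/45+(2/145-\tau)/9\ge4/45$. The value is at least $\det C_0\cdot\frac23\big(\frac4{45}\big)^3>678$.

*NLP-Id.* By majorization, its objective is at least the factorization objective with the same shift.

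*Linx.* This family of bounds is its own complement. By the Cauchy–Binet formula, the logarithm of the objective is convex in $(\log\gamma,\log\gamma')$. It is also invariant under the permutations that preserve $C_0$, and these act transitively. So we may take $\gamma$ and $\gamma'$ constant and, by homogeneity, $\gamma'=1$. The squared value is then
$$\frac{(145^2\gamma+2)(100\gamma+2)^4(\gamma+2)}{3^6\gamma^2}\ \ge\ \frac{2\cdot145^2}{3^6}\cdot\frac{(100\gamma+2)^4}{\gamma}\ >\ 661^2 .$$
The last step uses $(100\gamma+2)^4\ge4^4\cdot100\gamma\cdot(2/3)^3$.

*BQP.* Let $Z$ be the second-moment matrix of the indicator vector of the random pair, or of its complement. If every $\xi_i$ equals $\omega$, the concavity of $\log\det$ shows that the objective is at least $\det(C\circ Z/\omega)^\omega$, for every scaling.

For $C_0$ and $\omega=1/3$, this matrix is $[31,10.5,0]$. The value is at least $(52\cdot20.5^2)^{2/3}>729$.

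For $C_0^{-1}$ and $\omega=2/3$, it is $\frac1{290}[68,29.25,-24]$. Its eigenvalues exceed $0.68$, $0.18$ and $0.13$ (four times), so its determinant exceeds $0.03^3$. The value exceeds $\det C_0\cdot0.03^2=1305$. ■

Proposition 5.2 does not cover masked bounds or NLP bounds with other parameters. Our last result goes in the opposite direction, and it applies to every possible refinement that uses the same data as $\mathcal H$ and $\mathcal S$.

**Proposition 5.3.** For each $K$, there is a problem with $n=4K$, $m=3K$ and $k=2K$ for which the natural bound equals $z^*$ at the root, and which has the following property. With any valid bound that sees the matrix $Y$ of each subproblem only through its singular values and row norms, a tree that certifies ratio $\eta$ has at least $2^{K-\log_{9/8}\eta}$ leaves.

**Proof:** Let a block consist of two copies each of $(1,1,0)$ and $(1,0,1)$. Choosing one point of each kind gives determinant $8$. The logarithm of the natural objective is concave, and it is invariant under a group that is transitive on the $4K$ points. So it is maximized at $\xi_i=1/2$, where the objective is $8^K$. Hence the natural bound and $z^*$ both equal $8^K$.

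The block has squared singular values $6,2,0$, and its squared row norms are all $2$. The same is true of the block consisting of three copies of $(1,1,0)$ and one of $(1,-1,0)$. That block contains a pair with determinant $9$.

In each block, choose one point of each kind uniformly at random. Consider a subproblem that admits such a solution and has $j$ untouched blocks. Replacing these blocks by the second kind produces a twin, and its optimal value is at least $(9/8)^jz^*$. So the bound at the subproblem is at least this large. Lemma 5.1 applies with $\pi=1/2$ and $\kappa=9/8$. ■
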